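# The Price of Stationarity for Individually Fair Graphs with Random Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

FairSpecTemp (Navarro et al., 2025) estimates a graph under two constraints: it must have small bias, and it must nearly commute with the sample covariance. We show that, for individual fairness, the two constraints together can cost far more than either alone. We take an unweighted target on $N$ nodes and form two groups by independent fair coin flips. For every such target, we prove a high-probability inequality linking the bias, $\ell_1$ error and commutator residual of all weighted graphs simultaneously.

For random $d$-regular targets with $\log^5N\le d\le\sqrt N$, we complement this inequality with a nearly matching construction. Suppose that the $M$ signals are Gaussian, the filter response is bounded and smooth with nonzero derivative, and the tolerance has order $N\sqrt{\log N/M}$, the smallest that the original analysis allows. Scale the target to total weight $N$. For $N\le M=o(N^3)$, the most accurate exactly fair feasible graph has $\ell_1$ error
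$$\min\{N,\ N/\sqrt d+\sqrt M/d\}$$
up to polylogarithmic factors. Thus *the best feasible error grows with the number of samples*. Once $M\gg d^2N^2\log^5N$, it is at least $(2-o(1))N$, twice the error of the zero matrix. The previous lower bound has order $\sqrt{N/d}$.

## 1 Introduction

When a network cannot be observed, its edges are often inferred from signals on its nodes. A general model for such signals is graph stationarity, under which the covariance commutes with the adjacency matrix. Since an inferred network may then guide decisions about people, one may also ask that its edges favor no demographic group.

Navarro et al. (2025) combine these requirements in FairSpecTemp. They prove that their error bounds are unaffected when the target already meets the bias constraint. For other targets, they give a lower bound that comes from the bias constraint alone, and an upper bound that is larger by a polynomial factor. The cost of removing bias is therefore left open.

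We determine this cost in a setting that looks favorable. Group labels are independent of the graph, so both of their distributional definitions of fairness hold exactly. The only bias comes from chance imbalances within neighborhoods, and on graphs of large degree it is cheap to repair. We show that the repair becomes very expensive when it must also respect stationarity.

Our contributions, all for two groups and unweighted targets, are as follows.

1. For every target and every covariance commuting with it, we prove a tradeoff among relative bias $\theta$, total variation error $\delta$ and commutator residual $r$ (Theorem 1). Under a spectral assumption met by random graphs of degree $d$ with suitable filters, it gives
$$\theta+\delta+c\log N\,\sqrt{d\,\delta\,r}\ \ge\ 1-o(1).$$
2. Under the same assumption, we construct valid graphs that nearly attain this tradeoff for residuals down to about $N^{-1/2}$ (Theorem 2). For random regular graphs, the loss is polylogarithmic.
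3. We deduce the best error in the feasible set of FairSpecTemp (Theorem 3). For small tolerances, this raises the known lower bound by a factor of $(1+o(1))\sqrt{8dN}$. The new bound is asymptotically exact if the tolerance is also much larger than $\sqrt{\log N/N}$.

### 1.1 Related Work

**Graph estimation.** Segarra et al. (2017) introduced inference from spectral templates. De Castro et al. (2017) and Navarro et al. (2022) analyze estimators based on the commutator. Liu et al. (2023) show that the commutator constraint can be infeasible when its tolerance is too small. In our setting the target itself satisfies that constraint, and the obstruction appears only when fairness is added.

**Fair graph estimation.** The bias metrics come from Navarro et al. (2024a,b). The closest result is Theorem 3 of Navarro et al. (2025), with which we compare in Section 4.3. We know of no earlier lower bound on the error that uses fairness and stationarity together.

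**Techniques.** Our lower bound can be read as a version of the trace estimator of Hutchinson (1989) that holds uniformly over nearly commuting matrices. Its averaging step resembles finite-time equilibration bounds in quantum mechanics (Short and Farrelly, 2012). Our construction splits a vector over short spectral intervals, as in the proof of the Weyl–von Neumann theorem (Kato, 1966, Section X.2).

## 2 Preliminaries

### 2.1 Notation

We write $\ell=\log N$ and $[X,Y]=XY-YX$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|$ is the operator norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. For vectors, $\|\cdot\|$ is the Euclidean norm and $e_i$ is a standard basis vector. The matrix $X^+$ is $X$ with its diagonal set to zero.

Throughout, $N$ is large, and "with high probability" means with probability $1-o(1)$. The letter $c$ denotes a positive constant that may change from line to line. It depends at most on the fixed quantities $\kappa,\gamma,c_1$ introduced below.

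### 2.2 Stationary Signals and FairSpecTemp

Let $A$ be the adjacency matrix of a simple graph with maximum degree $d$, minimum degree $d_0\ge1$ and total weight $m=\|A\|_1$. The covariance $C$ commutes with $A$. We fix a common orthonormal eigenbasis, with $Av_k=\lambda_kv_k$ and $Cv_k=\gamma_kv_k$. The matrix $\hat C$ is the sample covariance of $M$ independent $\mathcal N(0,C)$ signals.

The label vector $b$ is uniform on $\{\pm1\}^N$ and independent of $A$ and $C$. Let $\bar b$ be its mean, let $w=b-\bar b\mathbf 1$, and let $N_1,N_2$ be the group sizes.

Let $\mathcal W$ be the set of nonzero, symmetric, entrywise nonnegative matrices with zero diagonal, and let $\mathcal S_A=\{S\in\mathcal W:S\mathbf 1\ge\mathbf 1\}$. For two groups, the node-wise bias of Navarro et al. (2025) equals
$$R_{\rm N}(S)=\frac{N}{4N_1^2N_2^2}\,\|Sw\|^2 .$$
FairSpecTemp minimizes the $\ell_0$ or $\ell_1$ norm over
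$$\Omega(\epsilon,\tau)=\{S\in\mathcal S_A:\ \|[\hat C,S]\|_F\le\epsilon,\ R_{\rm N}(S)\le\tau^2\}.$$

Our target is the generating graph, scaled as $S^*=A/d_0\in\mathcal S_A$. The original theorems take the target to be a sparsest valid graph commuting with $C$. We do not need that property, but Section 4.4 gives an example that has it.

## 3 Measuring Bias, Error and Stationarity

Stationarity does not determine scale, so we compare the normalized graphs $\bar S=S/\|S\|_1$ and $\bar A=A/m$. For $S\in\mathcal W$, define the *relative bias*, *error* and *residual* by
$$\theta=\frac{\|\bar Sw\|}{\|\bar Aw\|},\qquad \delta=\tfrac12\|\bar S-\bar A\|_1,\qquad r=\|[C,\bar S]\|_1 ,$$
with $\theta=\infty$ if $Aw=0$. The *precision* $p=\langle A,\bar S\rangle$ is the fraction of the weight of $S$ that lies on true edges. Since $\delta$ is a total variation distance, $p\ge1-\delta$.

One can always reduce bias by *dilution*, that is, by mixing the target with a fair, nearly uniform complete graph. On a sparse target this gives $\theta+\delta\approx1$. Hence $1-\theta-\delta$ measures how much a graph gains over dilution.

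This gain is controlled by how concentrated the spectrum looks from a single node:
$$q(\eta)=\max_{i}\ \max_{x\in\mathbb R}\sum_{k:\ \gamma_k\in[x,x+\eta]}v_k(i)^2,\qquad\eta\ge0 .$$

## 4 Limits of Fair Network Topology Inference

### 4.1 A Lower Bound for Every Target

**Theorem 1.** *There is an absolute constant $c$ such that, for every $A$ and $C$ as above, the following holds with probability at least $1-1/N$ over the labels. Every $S\in\mathcal W$ with $\delta>0$ satisfies*
$$1-\theta-\delta\ \le\ p-\theta\ \le\ c\,\ell\left(\delta\sqrt{d\,q(r/\delta)}+\frac d{\sqrt m}\right).\tag{1}$$

The proof is in Appendix B. The graph $S$ may depend arbitrarily on the labels, the data and the target. The excluded case $\delta=0$ is trivial, since then $p-\theta\le0$.

To make (1) explicit, we consider sequences of graphs with the following properties.

**Assumption 1.** *There are a constant $\kappa$, a fixed function $\gamma$, and $L=L_N\ge1$ with $dL\ell^2=o(N)$, such that:*

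- *(A1) $d_0=(1-o(1))d$, the entries of $v_1$ are uniformly $(1+o(1))N^{-1/2}$, and $|\lambda_k|\le\kappa\sqrt d$ for $k\ge2$.*
- *(A2) For every node $i$ and closed interval $I\subseteq[-\kappa,\kappa]$,*
$$\sum_{k\ge2:\ \lambda_k/\sqrt d\in I}v_k(i)^2\le\kappa\,(|I|+L/N).$$
- *(A3) $C=\gamma(A/\sqrt d)$, where $\gamma$ is positive and bounded on $\mathbb R$, and continuously differentiable with $\gamma'\ne0$ on $[-\kappa,\kappa]$.*

Condition (A1) describes a nearly regular expander, and (A2) says that its spectrum is spread out down to the scale $L/N$. By known results, collected in Appendix F, both hold with high probability for:

- uniformly random $d$-regular graphs with $\ell^5\le d\le\sqrt N$, with $L=\ell^4$;
- Erdős–Rényi graphs with expected degree in $[\ell^6,\ell^{20}]$, or in $[N^\alpha,\sqrt N]$ for a fixed $\alpha>0$, with $L=N^{o(1)}$.

Under Assumption 1, the inverse of $\gamma|_{[-\kappa,\kappa]}$ is Lipschitz, and $v_1$ contributes at most $2/N$ to $q$. Therefore $q(\eta)\le c(\min\{\eta,1\}+L/N)$, and (1) becomes
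$$1-\theta-\delta\ \le\ p-\theta\ \le\ c\,\ell\sqrt{d\,\delta\min\{r,\delta\}}+c\,\ell\sqrt{dL/N}.\tag{2}$$
The last term is $o(1)$. A constant gain over dilution thus requires $\delta\,r\ge1/(cd\ell^2)$, so the error and the residual cannot both be small.

### 4.2 A Matching Construction

**Theorem 2.** *Under Assumption 1, let $h=h_N\ge L\ell^{3/2}\sqrt d$. With high probability, there is $F\in\mathcal W$ with $R_{\rm N}(F)=0$ such that*
$$F_{ij}=A_{ij}+(1+o(1))\frac hN\quad\text{uniformly over }i\ne j,$$
$$\|[C,F]\|_F\le c\left(\frac{L\ell^2d}{h}+(d+h)\sqrt{\frac\ell N}\right).$$

The proof is in Appendix C. The graph $F$ adds a dense background of weight about $h$ per node. Small variations in this background cancel the bias of $A$ separately in each of many spectral intervals. Shorter intervals reduce the commutator, but they need a heavier background to keep the weights nonnegative.

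**Corollary 1.** *Under Assumption 1, let $\theta_0,\delta_0,g\ge0$ sum to one, with $0<g\le\delta_0\sqrt d/(L\ell^{3/2})$. With high probability, some $S\in\mathcal W$ has*
$$\theta=\theta_0,\qquad\delta\le(1+o(1))\delta_0,\qquad1-\theta-\delta\ge(1-o(1))g,$$
$$r\le c\left(L\ell^2\frac{g^2}{d\,\delta_0}+\sqrt{\frac\ell N}\right).$$

Conversely, if $g\gg\ell\sqrt{dL/N}$, then (2) forces every graph with the first three properties to have $r\ge g^2/(c\ell^2d\delta_0)$. It also forces $g\le c\ell\delta_0\sqrt d$, so the restriction on $g$ is nearly necessary. In this range the smallest possible residual is therefore $g^2/(d\delta_0)$, within a factor $cL\ell^4$, whenever that quantity is at least $N^{-1/2}$.

### 4.3 FairSpecTemp Performance Limits

We now study the most accurate feasible graph. Let
$$\operatorname{Err}(\epsilon,\tau)=\inf_{S\in\Omega(\epsilon,\tau)}\|S-S^*\|_1,\qquad\tau^*=\sqrt{R_{\rm N}(S^*)}.$$
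A lower bound on $\operatorname{Err}$ applies to every objective function and every solver.

**Theorem 3.** *Let Assumption 1 hold, with $M\ge N$ and $\epsilon\ge c_1N\sqrt{\ell/M}$ for a constant $c_1>0$. Put*
$$\rho=\min\Big\{1,\ \frac1{\sqrt d}+\frac1{d\epsilon}\Big\}.$$
*The following hold with high probability.*

*(i) $\operatorname{Err}(\epsilon,0)\ge N\rho/(c\ell^2)$.*

*(ii) If $d\epsilon\ell^2\to0$, then uniformly over $t\in[0,1]$,*
$$\operatorname{Err}(\epsilon,t\tau^*)\ge\big(2(1-t)-o(1)\big)N,\tag{3}$$
*and every graph in $\Omega(\epsilon,0)$ has precision $o(1)$.*

*(iii) If $\epsilon\sqrt{N/\ell}\to\infty$, then $\operatorname{Err}(\epsilon,0)\le cL\ell^2N\rho$, and $\operatorname{Err}(\epsilon,t\tau^*)\le(2+o(1))(1-t)N$ for all $t\in[0,1]$.*

The proof is in Appendix D. The hypothesis on $\epsilon$ is condition (A2) of Navarro et al. (2025), whose factor $\omega$ has order one here.

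Take the smallest such tolerance, $\epsilon=c_1N\sqrt{\ell/M}$. Part (iii) then applies for $M=o(N^3)$. Within that range, and up to powers of $L$ and $\ell$, there are three regimes.

| Number of signals | Best error of an exactly fair feasible graph |
|---|---|
| $N\le M\le dN^2$ | $N/\sqrt d$ |
| $dN^2\le M\le d^2N^2$ | $\sqrt M/d$ |
| $M\ge d^2N^2$ | $N$ |

The first row is the cost of fairness alone. Stationarity alone costs nothing, because $S^*$ satisfies the commutator constraint. The other two rows are the cost of imposing both.

For comparison, Appendix B gives $\tau^*=(2+o(1))/(N\sqrt d)$. At $\tau=t\tau^*$ with fixed $t<1$, the lower bound of Navarro et al. (2025, Theorem 3) is
$$\tfrac12\min\{N_1,N_2\}\sqrt{2N}\,(\tau^*-\tau)=(1+o(1))(1-t)\sqrt{N/(2d)},$$
and their upper bound has order at least $N^{3/2}$. When (ii) and (iii) both apply, the best feasible error is $(2+o(1))(1-t)N$. This is the error of dilution, and no further first-order improvement of the lower bound is possible.

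These results are consistent with their guarantee for $\tau\ge\tau^*$. They show that fairness in distribution cannot replace that hypothesis.

**Remark 1.** The shared-eigenbasis variant of FairSpecTemp keeps $S$ within Frobenius distance $\epsilon$ of a matrix commuting with $\hat C$. This implies $\|[\hat C,S]\|_F\le2\|\hat C\|\epsilon\le c\epsilon$. Parts (i) and (ii) therefore also hold for that variant when its bias constraint is placed on $S$.

**Remark 2.** Group fairness behaves very differently. In the setting of Theorem 3, suppose that $\epsilon\sqrt N/\ell\to\infty$. Then some graph in $\mathcal S_A$ with zero group-wise bias meets the commutator constraint and has error at most $c\ell\sqrt N$ (Appendix D).

### 4.4 An Explicit Example with Sparse Estimates

Theorem 1 also applies without expansion. The next example needs no random matrix theory, and it shows that sparse estimates fail with far fewer samples.

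**Corollary 2.** *Let $A$ be a cycle of odd length $N$, let $C=(I+A/4)^2$, and let $\epsilon=c_1N\sqrt{\ell/M}$. Then $S^*=A/2$ is a sparsest element of $\mathcal S_A$ commuting with $C$. If $s\ge1$ and $M/(sN\ell^9)\to\infty$, then with high probability, for all $t\in[0,1]$, every $S\in\Omega(\epsilon,t\tau^*)$ with at most $s$ nonzero entries per row satisfies*
$$\|S-S^*\|_1\ge\big(2(1-t)-o(1)\big)N.$$

The proof is in Appendix E. Taking $s=N$ covers all feasible graphs.

## 5 Conclusion

Under Assumption 1 and random labels, an individually fair graph cannot be both accurate in $\ell_1$ and nearly stationary. A constant gain over dilution requires a tolerance of at least about $1/d$, however many signals are available. This suggests that a method enforcing individual fairness should apply the commutator constraint to an intermediate estimate and repair the bias afterwards.

Our bounds concern the weights of the fair graph, which may still carry information about the target. For $h=o(N)$, rounding $F$ recovers $A$, along with its bias. We leave open the exact logarithmic factors, attainability for residuals below $N^{-1/2}$, and extensions to Laplacians and to labels correlated with the graph.

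## Appendix A. Auxiliary Results

**Lemma 1** (Hoeffding and Hanson–Wright inequalities; see Rudelson and Vershynin, 2013). *For a fixed vector $x$ and a fixed real matrix $Q$, each of the following holds with probability at least $1-2N^{-10}$:*
$$|x^\top b|\le c\sqrt\ell\,\|x\|,\qquad|b^\top Qb-\operatorname{tr}Q|\le c\big(\sqrt\ell\,\|Q\|_F+\ell\,\|Q\|\big).$$

Each proof below uses Lemma 1 at most $O(N^3)$ times, and we work on the event that all these bounds hold. In particular,
$$|\bar b|\le c\sqrt{\ell/N},\qquad\|Ab\|_\infty+\|Aw\|_\infty\le c\sqrt{d\ell}.\tag{4}$$

For $M\ge N$ and $\|C\|\le c$, the Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives, with high probability,
$$\|\hat C-C\|\le c\sqrt{N/M}.\tag{5}$$

**Lemma 2.** *Assume (5) and $\epsilon\ge c_1N\sqrt{\ell/M}$. Let $S\in\mathcal S_A$ satisfy $\|[\hat C,S]\|_F\le\epsilon$. If $[C,S]$ has at most $\nu$ nonzero entries per column, then $r\le2\epsilon\sqrt{\nu/N}$. In particular, $r\le2\epsilon$ always holds.*

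*Proof.* Put $G=\hat C-C$, so that $[C,S]=[\hat C,S]-GS+SG$. We sum absolute values over the support of $[C,S]$, which is symmetric because $[C,S]$ is antisymmetric.

The first term contributes at most $\sqrt{\nu N}\epsilon$. Column $j$ of $GS$ contributes at most $\sqrt\nu\,\|G\|\,\|Se_j\|_1$, and $SG$ is the transpose of $GS$. Dividing by $\|S\|_1\ge N$ gives
$$r\le\sqrt{\nu/N}\,\big(\epsilon+cN/\sqrt M\big).$$
Finally, $N/\sqrt M=o(\epsilon)$. ∎

**Lemma 3.** *Assume (4). For every $u\in\mathbb R^N$, there is a symmetric $E$ with zero diagonal such that*
$$Ew=u,\qquad\|E\|_F\le4\|u\|/\sqrt N,\qquad\|E\|_\infty\le40\|u\|_\infty/N.$$

*Proof.* We have $\|w\|_\infty\le2$ and $N/2+8\le\|w\|^2\le N$. Hence
$$B=\operatorname{diag}(\|w\|^2-2w_i^2)+ww^\top\succeq(N/2)I.$$
Put $y=B^{-1}u$ and $E=(yw^\top+wy^\top)^+$. Then $Ew=By=u$. The bound $\|y\|\le2\|u\|/N$ gives the Frobenius estimate, and it also gives $|w^\top y|\le2\|u\|_\infty$. Row $i$ of $By=u$ then yields $|y_i|\le10\|u\|_\infty/N$, which gives the entrywise estimate. ∎

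**Lemma 4.** *Suppose that $\|S^*\|_1=(1+o(1))N$ and $Aw\ne0$. If $t\in[0,1]$ and $S\in\Omega(\epsilon,t\tau^*)$ satisfies $p\le\theta+o(1)$, then $\|S-S^*\|_1\ge(2-2t-o(1))N$.*

*Proof.* The bias constraint gives $\theta\|S\|_1\le t\|S^*\|_1$. Summing separately over non-edges and edges of $A$,
$$\begin{aligned}\|S-S^*\|_1&\ge(1-p)\|S\|_1+\|S^*\|_1-p\|S\|_1\\&\ge(1-o(1))\|S\|_1+(1-2t)\|S^*\|_1 .\end{aligned}$$
The claim follows from $\|S\|_1\ge N$. ∎

## Appendix B. Proof of Theorem 1

Put $\xi=d/\sqrt m$, so that $\xi\ge\sqrt{d/N}$. We may assume that $\theta\le1$ and that $\ell\xi$ is below a small absolute constant, since otherwise (1) is trivial. Define
$$\Delta=\bar A-\bar S,\qquad X=A(bb^\top-I).$$
Then $\|\Delta\|_1=2\delta$, $\|[C,\Delta]\|_1=r$ and $\langle A,\Delta\rangle=1-p$. We bound $\langle X,\Delta\rangle$ from both sides.

**Step 1: reducing bias makes $\langle X,\Delta\rangle$ large.** We have $\operatorname{tr}A^2=m$ and $\|A^2\|_F\le d\sqrt m$. Lemma 1 gives $\|Ab\|^2=m(1+O(\ell\xi))$. Also,
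$$\|Aw-Ab\|\le|\bar b|\,d\sqrt N\le c\sqrt\ell\,\xi\sqrt m .$$
Thus $\|Aw\|^2$ and $(Ab)^\top Aw$ also equal $m(1+O(\ell\xi))$. In particular $Aw\neq0$, and we obtain the value of $\tau^*$ quoted in Section 4.3.

By Cauchy–Schwarz,
$$(Ab)^\top\Delta w\ge\frac{(Ab)^\top Aw-\theta\,\|Ab\|\,\|Aw\|}{m}\ge1-\theta-c\ell\xi .$$
Replacing $w$ by $b$ changes the left side by at most $2|\bar b|\,\|Ab\|_\infty$, which is at most $c\ell\xi$ by (4). Hence
$$\langle X,\Delta\rangle=(Ab)^\top\Delta b-(1-p)\ge p-\theta-c\ell\xi .\tag{6}$$

**Step 2: $X$ is an entrywise small matrix plus a commutator.** Fix $\eta>0$. Put $\sigma_{kn}=(\gamma_k-\gamma_n)/\eta$ and
$$\phi(\sigma)=\frac1{1+\sigma^2},\qquad\psi(\sigma)=\frac\sigma{1+\sigma^2}.$$
For $f\in\{\phi,\psi\}$, define
$$X^f=\sum_{k,n}f(\sigma_{kn})\,(v_k^\top Xv_n)\,v_kv_n^\top .$$
Since $\phi(\sigma)+\sigma\psi(\sigma)=1$, we have
$$X=X^\phi+\eta^{-1}[C,X^\psi].\tag{7}$$

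Each entry of $X^f$ is a centered quadratic form. Namely, $X^f_{ij}=b^\top Qb-\operatorname{tr}Q$ with
$$Q=\sum_{k,n}f(\sigma_{kn})\,\lambda_kv_k(i)\,v_n(j)\,v_kv_n^\top .$$
Both choices of $f$ satisfy $f(\sigma)^2\le1/(1+\sigma^2)$. Fix $k$ and group the indices $n$ by the integer part $a$ of $|\sigma_{kn}|$. In each group, the values $\gamma_n$ lie in two intervals of length $\eta$. Therefore
$$\sum_nf(\sigma_{kn})^2v_n(j)^2\le2q(\eta)\sum_{a\ge0}\frac1{1+a^2}\le5q(\eta).$$
Since $\sum_k\lambda_k^2v_k(i)^2=(A^2)_{ii}\le d$, we get $\|Q\|_F^2\le5d\,q(\eta)$. Lemma 1 then gives $\|X^f\|_\infty\le c\ell\sqrt{d\,q(\eta)}$.

This event does not depend on $S$. Using (7) and $\langle[C,X^\psi],\Delta\rangle=\langle X^\psi,[C,\Delta]\rangle$, we conclude that every $S$ satisfies
$$\langle X,\Delta\rangle\le c\ell\sqrt{d\,q(\eta)}\,\big(2\delta+r/\eta\big).\tag{8}$$

**Step 3: choosing the scale.** The function $q$ is nondecreasing, with $q(0)\ge1/N$ and $q(2\eta)\le2q(\eta)$. It is constant near zero and equals one for large $\eta$. For each integer $a\ge1$ with $2^{-a}\ge q(0)$, let
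$$\eta_a=\sup\{\eta:q(\eta)\le2^{-a}\}\in(0,\infty).$$
Then $q(\eta_a)\le2q(\eta_a/2)\le2^{1-a}$. There are at most $\log_2N$ such scales, so (8) holds at all of them simultaneously.

If $q(r/\delta)\le1/2$, choose $a$ with $2^{-a-1}<q(r/\delta)\le2^{-a}$. Then $r/\eta_a\le\delta$ and $q(\eta_a)\le4q(r/\delta)$, so (8) gives
$$\langle X,\Delta\rangle\le c\ell\,\delta\sqrt{d\,q(r/\delta)}.$$
If $q(r/\delta)>1/2$, the same bound follows from $\|X\|_\infty\le\|Ab\|_\infty+1\le c\sqrt{d\ell}$. Combining it with (6) proves (1). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Let $K=\lfloor h^2/(L^2\ell^2d)\rfloor$. By the hypothesis on $h$,
$$K\ge\ell/2,\qquad h/2\le L\ell\sqrt{dK}\le h.\tag{9}$$
Partition $[-\kappa\sqrt d,\kappa\sqrt d]$ into $K$ intervals of equal length, and keep those containing some $\lambda_k$ with $k\ge2$. For interval $a$, let $\mu_a$ be its midpoint, $P_a$ the projection onto the corresponding $v_k$ with $k\ge2$, and $n_a$ the rank of $P_a$. Put $x_a=P_ab$. Lemma 1 gives
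$$\big|\|x_a\|^2-n_a\big|\le c\ell\sqrt{n_a},\qquad\|x_a\|^2\le c\ell\,n_a,\qquad|v_1^\top b|\le c\sqrt\ell.\tag{10}$$
Define
$$D=\sum_a\frac{\mu_a}{n_a}\big(x_ax_a^\top-P_a\big),\qquad T=A-D+h\,v_1v_1^\top .$$

**Step 1: the entries of $D$.** We have $D_{ij}=b^\top Qb-\operatorname{tr}Q$ with
$$Q=\sum_a\frac{\mu_a}{n_a}(P_ae_i)(P_ae_j)^\top .$$
Applying (A2) to single points gives $\|P_ae_i\|^2\le\kappa Ln_a/N$. So $Q$ consists of at most $K$ mutually orthogonal blocks of rank at most one, each of norm at most $cL\sqrt d/N$. By Lemma 1 and (9),
$$\|D\|_\infty\le c\,(\sqrt{\ell K}+\ell)\frac{L\sqrt d}N\le\frac{c\,h}{N\sqrt\ell}.\tag{11}$$
Together with (A1), this gives $T_{ij}=A_{ij}+(1+o(1))h/N$ for all $i,j$. In particular, the diagonal entries of $T$ lie in $[0,2h/N]$.

**Step 2: the commutator of $D$.** Let $y_a=Cx_a-\gamma(\mu_a/\sqrt d)\,x_a$. By (A3), $\|y_a\|\le c\|x_a\|/K$. Since $P_a$ commutes with $C$,
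$$[C,D]=\sum_a\frac{\mu_a}{n_a}\big(y_ax_a^\top-x_ay_a^\top\big).$$
The summands are mutually orthogonal. By (10), each has Frobenius norm at most $c\ell\sqrt d/K$. Hence
$$\|[C,D]\|_F\le c\ell\sqrt{d/K}\le cL\ell^2d/h.\tag{12}$$

**Step 3: the remaining bias.** Let $u=T^+w$. By (4) and (10), $|v_1^\top w|\le c\sqrt\ell$. Using (4) and (11),
$$\|u\|_\infty\le\|Aw\|_\infty+2N\|D\|_\infty+ch\sqrt{\ell/N}+4h/N=o(h).\tag{13}$$

For the Euclidean norm, expand
$$Tb=(\lambda_1+h)(v_1^\top b)\,v_1+\sum_a(A-\mu_aI)x_a+\sum_a\mu_a\frac{n_a+1-\|x_a\|^2}{n_a}\,x_a .$$
The first term has norm at most $c(d+h)\sqrt\ell$. The second has norm at most $c\sqrt{dN}/K$. By (10), orthogonality and (9), the third has norm at most $c\ell^{3/2}\sqrt{dK}\le ch\sqrt\ell$.

Now $u=Tb-\bar b\,T\mathbf 1-(T-T^+)w$. The last two terms have norms at most $c(d+h)\sqrt\ell$ and $2h/\sqrt N$. Thus
$$\|u\|\le c\big((d+h)\sqrt\ell+\sqrt{dN}/K\big).\tag{14}$$

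**Step 4: exact fairness.** Take $E$ from Lemma 3 and set $F=T^+-E$. This matrix is symmetric, has zero diagonal, and satisfies $Fw=0$. By (13), $\|E\|_\infty=o(h/N)$. So $F$ has the stated entries and belongs to $\mathcal W$.

Since $A$ and $v_1v_1^\top$ commute with $C$,
$$\|[C,F]\|_F\le\|[C,D]\|_F+2\|C\|\left(\frac{2h}{\sqrt N}+\frac{4\|u\|}{\sqrt N}\right).$$
Substituting (12) and (14), and using $\sqrt d/K\le\ell\sqrt{d/K}$, proves Theorem 2. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $h=d\delta_0/g$, so that $d+h=d(1-\theta_0)/g$. Since $F\ge A$ entrywise, the error of $F$ is at most $\beta=\|F-A\|_1/\|F\|_1$, where
$$\beta=(1+o(1))\frac h{d+h},\qquad1-\beta=(1+o(1))\frac d{d+h}.$$
The residual of $F$ is at most
$$\frac{N\|[C,F]\|_F}{\|F\|_1}\le c\left(\frac{L\ell^2d}{h(d+h)}+\sqrt{\frac\ell N}\right).$$
The graph $S=\theta_0\bar A+(1-\theta_0)\bar F$ has relative bias $\theta_0$. Its error and residual are $1-\theta_0$ times those of $F$. Substituting the value of $h$ gives the claims. ∎

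## Appendix D. Proofs of Theorem 3 and Remark 2

By Lemma 2, every feasible graph has $r\le2\epsilon$.

**Part (i).** Let $S\in\Omega(\epsilon,0)$, so that $\theta=0$. The triangle inequality gives $\|\bar S-\bar A\|_1\le2\|S-S^*\|_1/\|S^*\|_1$. Hence $\|S-S^*\|_1\ge\delta N$.

If $\delta\ge1/2$, we are done. Otherwise (2) gives
$$\tfrac14\le c\ell\sqrt{d\,\delta\min\{2\epsilon,\delta\}}.$$
This forces both $\delta\ge1/(c\ell^2d\epsilon)$ and $\delta\ge1/(c\ell\sqrt d)$, which proves (i).

**Part (ii).** Since $\delta\le1$ and $d\epsilon\ell^2\to0$, inequality (2) gives $p\le\theta+o(1)$ uniformly over feasible graphs. For $\theta=0$, this is the claim about precision. Lemma 4 gives (3).

**Part (iii).** Apply Theorem 2 with $h=c_*L\ell^2(\sqrt d+1/\epsilon)$, where $c_*$ is a large constant. All row sums of $F$ equal $(1+o(1))(d+h)$, and the smallest one, $f$, lies in $[d_0,d_0+2h]$. Hence $S_0=F/f$ belongs to $\mathcal S_A$, has row sums $1+o(1)$, and satisfies $\|S_0\|_F\le2\sqrt N$.

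By Theorem 2 and (5),
$$\|[\hat C,S_0]\|_F\le c\left(\frac{L\ell^2}h+\sqrt{\frac\ell N}+\frac N{\sqrt M}\right)\le\Big(\frac c{c_*}+o(1)\Big)\epsilon .$$
So $S_0\in\Omega(\epsilon,0)$ for large $c_*$. Its error satisfies
$$\|S_0-S^*\|_1\le\frac{\|F-A\|_1}f+m\Big(\frac1{d_0}-\frac1f\Big)\le\frac{cNh}d .$$
The error is also at most $\|S_0\|_1+\|S^*\|_1=(2+o(1))N$. These two bounds prove the first claim.

By (5), $\|[\hat C,S^*]\|_F\le cN/\sqrt M=o(\epsilon)$. Therefore $tS^*+(1-t)S_0\in\Omega(\epsilon,t\tau^*)$, and this graph proves the second claim. ∎

**Proof of Remark 2.** The group-wise bias vanishes when the average off-diagonal weight is the same within group 1, within group 2, and across groups. The group indicators are $(\mathbf 1\pm b)/2$, and Lemma 1 gives
$$|\mathbf 1^\top Ab|\le cd\sqrt{N\ell},\qquad|b^\top Ab|\le c\ell\sqrt m .$$
Together with (4), this shows that all three averages of $A$ equal $mN^{-2}(1+O(\ell/\sqrt N))$.

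We can therefore equalize the averages of $S^*$ by adding a constant in $[0,c\ell N^{-3/2}]$ to the off-diagonal entries of each block. The added matrix has $\ell_1$ norm at most $c\ell\sqrt N$. Its Frobenius norm is at most $c\ell/\sqrt N=o(\epsilon)$, so the commutator constraint still holds. ∎

## Appendix E. Proof of Corollary 2

The function $(1+x/4)^2$ has derivative at least $1/4$ on $[-2,2]$, so $A$ and $C$ commute with the same matrices. The odd cycle has one simple eigenvalue and $(N-1)/2$ double eigenvalues. Its commutant thus has dimension $2N-1$.

With indices modulo $N$, the matrices with entries $f_1(i-j)+f_2(i+j)$ commute with $A$. They form a space of dimension $2N-1$, because $(i,j)\mapsto(i-j,i+j)$ is a bijection for odd $N$. Hence they are the whole commutant.

A zero diagonal forces $f_2$ to be constant, so every valid commuting graph is a symmetric circulant. Since $N$ is odd, such a graph has at least $2N$ nonzero entries. Thus $S^*$ is sparsest.

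By vertex transitivity, $q(\eta)$ is the largest fraction of eigenvalues of $C$ in an interval of length $\eta$. The eigenvalues of $A$ are $2\cos(2\pi k/N)$, and $\arccos$ is Hölder continuous with exponent $1/2$. Hence $q(\eta)\le c(\sqrt\eta+1/N)$, and Theorem 1 gives
$$p-\theta\le c\ell\,\big(r^{1/4}+N^{-1/2}\big).$$

The matrix $C$ has five nonzero entries per row, so Lemma 2 applies with $\nu=10s$. It gives $r\le c\sqrt{sN\ell/M}=o(\ell^{-4})$. Therefore $p\le\theta+o(1)$, and Lemma 4 completes the proof. ∎

## Appendix F. Random Graphs Satisfying Assumption 1

For a symmetric matrix $H$, the spectral mass of $[x-\eta,x+\eta]$ at node $j$ is at most $2\eta\operatorname{Im}[(H-x-\mathrm i\eta)^{-1}]_{jj}$. So (A2) follows if the diagonal resolvent entries of the rescaled adjacency matrix are bounded at $\eta\asymp L/N$, for $x$ on a grid of spacing $\eta$. All the statements below hold with high probability.

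**Random regular graphs.** Let $\ell^5\le d\le\sqrt N$ and $H=(A-d\mathbf 1\mathbf 1^\top/N)/\sqrt{d-1}$. Bauerschmidt et al. (2017, Theorem 1.1, with their $\xi=\ell^2$) bound the diagonal resolvent entries of $H$ by a constant for all $\eta\ge c\ell^4/N$. This gives (A2) with $L=\ell^4$. Cook et al. (2018) prove that $\max_{k\ge2}|\lambda_k|=O(\sqrt d)$ for $d=O(N^{2/3})$. Since $v_1=\mathbf 1/\sqrt N$, condition (A1) follows.

**Erdős–Rényi graphs.** Rescale $A$ so that its off-diagonal entries have variance $1/N$. Its diagonal resolvent entries are bounded at a scale $\eta=N^{-1+o(1)}$, on any such grid in a bounded interval. This follows from He et al. (2019, equation (2.4)) for expected degree in $[\ell^6,\ell^{20}]$, and from Erdős et al. (2013, Theorem 2.9) for expected degree in $[N^\alpha,\sqrt N]$.

In both ranges, the degrees are $(1+o(1))d$ by the Chernoff bound. The entries of $v_1$ are $(1+o(1))N^{-1/2}$ by Mitra (2009), and $\max_{k\ge2}|\lambda_k|=O(\sqrt d)$ by Feige and Ofek (2005).

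## References

- R. Bauerschmidt, A. Knowles, and H.-T. Yau. Local semicircle law for random regular graphs. *Comm. Pure Appl. Math.*, 70, 2017.
- N. Cook, L. Goldstein, and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 46, 2018.
- Y. De Castro, T. Espinasse, and P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 18, 2017.
- L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Ann. Probab.*, 41, 2013.
- U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 27, 2005.
- Y. He, A. Knowles, and M. Marcozzi. Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs. arXiv:1808.09437, 2019.
- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 18, 1989.
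- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- S. Liu, L. Zhu, and A. M.-C. So. LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees. arXiv:2305.01379, 2023.
- P. Mitra. Entrywise bounds for eigenvectors of random graphs. *Electron. J. Combin.*, 16:R131, 2009.
- M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra. Joint inference of multiple graphs from matrix polynomials. *JMLR*, 23, 2022.
- M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra. Mitigating subpopulation bias for fair network topology inference. arXiv:2403.15591, 2024a.
- M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra. Fair GLASSO: Estimating fair graphical models with unbiased statistical behavior. *NeurIPS*, 2024b.
- M. Navarro, A. Buciulea, S. Rey, A. G. Marques, and S. Segarra. Estimating fair graphs from graph-stationary data. arXiv:2510.07536, 2025.
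- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.
- S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.*, 3, 2017.
- A. J. Short and T. C. Farrelly. Quantum equilibration in finite time. *New J. Phys.*, 14, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
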